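# The Sample Complexity of Robust Classification without a Hypothesis Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to compete with the best adversarially robust classifier on a bounded convex domain in $\mathbb R^d$. Neither the distribution nor the classifier is restricted, but the learner may give up a fraction $\gamma$ of the robustness radius. For every norm, the answer is governed by $\gamma/v(\gamma)$, where $v(\gamma)$ is the volume of the smallest cap of depth $\gamma$ of the unit ball. Our upper and lower bounds match up to a factor depending only on $d$, for separated as well as for noisy data. They are attained by every empirical risk minimizer, including a polynomial-time nearest neighbor rule. The same quantity gives the optimal online mistake bound and the optimal number of label queries. The proofs rest on an entropy bound for parallel sets that holds for all norms.

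**MSC2020 Subject Classification:** Primary: 68Q32; Secondary: 62H30, 52A21

## 1 Introduction

A basic question in adversarially robust learning is how much data robustness costs. Here a classifier counts as correct at a labeled point only if it predicts the label on the whole ball of radius $r$ around that point. The question is usually studied for a parametric model [18] or a hypothesis class of finite VC dimension [15]. In the *tolerant* version of the latter setting [2, 6], the learner is evaluated at a slightly smaller radius than its competitors.

A second, non-parametric approach competes with the best of *all* classifiers. The optimal risk is then described by a transport problem [4, 16]. Its empirical version is minimized by *adversarial pruning* [22], which deletes a smallest set of conflicting samples and applies the nearest neighbor rule to the rest. Bhattacharjee and Chaudhuri [5] proved that such methods are consistent: their risk at any radius $(1-\gamma)r$ is asymptotically at most the optimal risk at radius $r$. This does not say how many samples are needed. Discretizing the domain gives a sufficient sample size proportional to $\gamma^{-d}$. To our knowledge, it has remained open what the correct order is, how it depends on the norm, and whether adversarial pruning attains it.

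A third line of work obtains finite sample results by restricting the distribution, for example through Gaussian smoothing [12] or through smoothness and margin conditions [23].

This paper answers the questions of the second approach without such restrictions. Let $V$ be the volume of the domain divided by that of a ball of radius $r$. Let $v(\gamma)$ be the relative volume of the smallest cap of depth $\gamma$ of the unit ball, and put $N(\gamma):=\gamma/v(\gamma)$. Up to factors $C^d$ with a universal constant $C$, we show the following.

1. With $VN(\gamma)$ label queries to an arbitrary classifier, one can build a second classifier that is robustly correct at radius $(1-\gamma)r$ wherever the first is at radius $r$. Fewer queries do not suffice.

2. Simultaneously for all classifiers, the true risk at radius $(1-\gamma)r$ exceeds the empirical risk at radius $r$ by at most $\sqrt{VN(\gamma)/n}$.

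3. The sample complexity for accuracy $\varepsilon$ and confidence $1-\delta$ is
$$\frac{VN(\gamma)+\log(1/\delta)}{\varepsilon}\ \text{ for separated data,}\qquad \frac{VN(\gamma)+\log(1/\delta)}{\varepsilon^2}\ \text{ in general.}$$
Adversarial pruning attains both without knowing $\gamma$. The optimal online mistake bound is $VN(\gamma)$.

For fixed $d$ and the $\ell_p$-norms, the order of $N$ is:

| norm | $p\in\{1,\infty\}$ | $1<p<2$ | $2\le p<\infty$ |
|---|---|---|---|
| $N(\gamma)$ | $\gamma^{-(d-1)}$ | $\gamma^{-(d-1)/p}$ | $\gamma^{-(d-1)/2}$ |

As a further consequence, we obtain minimax rates without tolerance when the inputs have a bounded density.

Section 2 fixes the setting. Section 3 presents the query algorithm, and Section 4 turns it into a uniform risk bound. Section 5 contains the learning guarantees and their lower bounds. We relate the results to earlier work in Section 6 and give the proofs in Section 7.

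## 2 Preliminaries

Let $d\ge2$ and let $\|\cdot\|$ be a norm on $\mathbb R^d$ with closed unit ball $K$ and dual norm $\|\cdot\|_*$. We write $B(x,s)$ for open balls and normalize the Lebesgue measure by $\operatorname{vol}K=1$. The *tube* and the *trim* of $A\subset\mathbb R^d$ are
$$A^{+s}:=\{x:\operatorname{dist}(x,A)<s\},\qquad A^{-s}:=\{x:B(x,s)\subset A\}.$$
Up to the treatment of boundaries, this is the notation of [21], where errors are also expressed by inclusions between such sets. Distances to the empty set are infinite. The letter $C$ denotes universal constants whose values may change.

**Assumption X.** We have $r>0$ and a compact convex $X\subset\mathbb R^d$ with $8rK\subset X$. We write $V:=r^{-d}\operatorname{vol}X$.

Let $Y:=\{-1,1\}$. A classifier is an arbitrary map $f:\mathbb R^d\to Y$. Its error set at radius $s$ is the Borel set
$$E_s(f):=\bigl\{(x,y)\in X\times Y: x\in\{f\ne y\}^{+s}\bigr\}.$$
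For a distribution $P$ on $X\times Y$ we define
$$R_{P,s}(f):=P(E_s(f)),\qquad R^*_{P,s}:=\inf_fR_{P,s}(f),$$
and we call $P$ *separated* if $R^*_{P,r}=0$. A data set $D$ of size $n$ is identified with its empirical measure, so $R_{D,s}$ is the empirical risk.

We often use the following observation. If $S_1,S_{-1}\subset X$ have distance at least $2s$, then
$$\text{the classifier that equals $1$ exactly on $S_1^{+s}$ makes no error at radius $s$ on }\textstyle\bigcup_yS_y\times\{y\}.\tag{1}$$

Adversarial pruning [22] joins two samples if they have different labels and distance less than $2r$. It removes a minimum vertex cover of this bipartite graph, which takes polynomial time, and returns the nearest neighbor rule of the remaining samples. A similar procedure was used for the ordinary risk in [10]. The result minimizes $R_{D,r}$ over all classifiers. Indeed, it makes no error on the remaining samples, while the errors of any classifier form a vertex cover, as one sees from the midpoints of the edges.

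The norm enters our results through the following functions.

**Definition 2.1.** For $\|\varphi\|_*=1$ and $t\in(0,1]$, the *cap of depth $t$* in direction $\varphi$ is $Z(\varphi,t):=K\cap\{\varphi\ge1-t\}$. We write
$$v(t):=\min_{\|\varphi\|_*=1}\operatorname{vol}Z(\varphi,t),\qquad N(t):=\frac t{v(t)}.$$

**Lemma 2.2.** *For $t,\theta\in(0,1]$ the following statements hold.*

*i) We have $\theta^dv(t)\le v(\theta t)\le\theta v(t)$. Hence $N$ is non-increasing, $N(t/2)\le2^dN(t)$, and $v:(0,1]\to(0,1/2]$ is an increasing bijection.*

*ii) We have $N(t)\le2d\,(32d^2\theta)^{(d-1)/2}N(\theta t)$.*

*iii) For $J\ge1$ we have $\sum_{j=1}^JN(2^{-j})\le11d\,N(2^{-J})$.*

*iv) For the $\ell_p$-norm, $N(t)\asymp t^{-(d-1)/q}$ with constants depending on $d$ and $p$. Here $q:=\min\{p,2\}$ for $p<\infty$, and $q:=1$ for $p=\infty$.*

Since $N(1)=2$, parts *i)* and *ii)* give
$$c_d\,t^{-(d-1)/2}\le N(t)\le2\,t^{-(d-1)}\tag{2}$$
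for every norm, with $c_d>0$ depending only on $d$. Thus the Euclidean norm has the smallest possible order, and $\ell_1$ and $\ell_\infty$ have the largest.

## 3 A Query Algorithm for Enclosing Robust Regions

A classifier $f$ robustly predicts $y$ exactly on $\{f=y\}^{-r}$, and these two regions have distance at least $2r$. In this section we enclose them in two sets that are almost as far apart, using few values of $f$.

> **Algorithm 1.** Enclosing the robust regions of a classifier
>
> **Require:** A compact $\Omega\subset\mathbb R^d$, some $r>0$ and $\gamma\in(0,1/2]$, and query access to $f$.
>
> 1. Set $S_1:=S_{-1}:=\Omega$.
> 2. While $\operatorname{dist}(S_1,S_{-1})<2(1-\gamma)r$:
>    - Choose a closest pair in $S_1\times S_{-1}$ by a fixed rule, and query $f$ at its midpoint $p$.
>    - For $y:=-f(p)$, replace $S_y$ by $S_y\setminus B(p,r)$.
> 3. Return $(S_1,S_{-1})$.

Both sets stay compact, so closest pairs exist. In the statistical results the algorithm serves only as a counting device and is never run.

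**Theorem 3.1.** *For every classifier $f$, Algorithm 1 stops after at most*
$$132\,d^2\,8^d\;r^{-d}\operatorname{vol}(\Omega^{+r/2})\;N(\gamma)$$
*queries. Its output satisfies $\operatorname{dist}(S_1,S_{-1})\ge2(1-\gamma)r$ and $\Omega\cap\{f=y\}^{-r}\subset S_y$ for $y\in Y$.*

The proof assigns to each query an intersection of two balls. While $2r-\operatorname{dist}(S_1,S_{-1})$ is of order $tr$, the intersections belonging to one label are disjoint. Each has volume at least of order $r^dv(t)$, and all lie in a shell of width of order $tr$. This produces the ratio $t/v(t)$.

A deterministic algorithm with at most $Q$ binary queries has at most $2^Q$ outputs. This leads to an entropy bound for the tubes of arbitrary sets.

**Corollary 3.2.** *Let Assumption X hold and $\gamma\in(0,1/2]$. There is a family $\mathcal F$ of Borel subsets of $X$ with $\log|\mathcal F|\le C^dVN(\gamma)$ such that for every $A\subset\mathbb R^d$ some $F\in\mathcal F$ satisfies*
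$$X\cap A^{+(1-\gamma)r}\subset F\subset A^{+r}.$$

The number of queries in Theorem 3.1 cannot be substantially reduced.

**Theorem 3.3.** *Let Assumption X hold and $\gamma\in(0,1/2]$. Let $Q^*$ be the smallest number of queries with which a deterministic algorithm can produce, for every classifier $f$, a classifier $f'$ with $E_{(1-\gamma)r}(f')\subset E_r(f)$. Then*
$$C^{-d}\,VN(\gamma)\le Q^*\le C^d\,VN(\gamma).$$

## 4 Uniform Control of Robust Risks

Applying Corollary 3.2 to $\{f\ne1\}$ and $\{f\ne-1\}$ gives a family $\mathcal E_\gamma$ of Borel subsets of $X\times Y$ with $\log|\mathcal E_\gamma|\le C^dVN(\gamma)$. For every $f$, some $E\in\mathcal E_\gamma$ satisfies
$$E_{(1-\gamma)r}(f)\subset E\subset E_r(f).\tag{3}$$
This family does not depend on the distribution, which yields the following bound.

**Theorem 4.1.** *Let Assumption X hold, let $P$ be any distribution on $X\times Y$, and let $\gamma\in(0,1/2]$ and $\varsigma>0$. With probability at least $1-e^{-\varsigma}$ over $D\sim P^n$, all classifiers $f$ satisfy*
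$$\sqrt{R_{P,(1-\gamma)r}(f)}\le\sqrt{R_{D,r}(f)}+\sqrt{\frac{2\,(C^dVN(\gamma)+\varsigma)}n}.$$

The bound involves neither a hypothesis class nor any regularity of $f$. For instance, it applies to an adversarially trained network of any size.

## 5 Statistical Analysis of Adversarial Pruning

Throughout this section, $f_D$ is any minimizer of $R_{D,r}$ over all classifiers, such as the output of adversarial pruning. We begin with a finite sample guarantee.

**Theorem 5.1.** *In the setting of Theorem 4.1, with probability at least $1-2e^{-\varsigma}$ we have*
$$\sqrt{R_{P,(1-\gamma)r}(f_D)}\le\sqrt{R^*_{P,r}}+3\sqrt{\frac{C^dVN(\gamma)+\varsigma}n}.$$

Our main result states that no learning method does substantially better. Let $n_2(\varepsilon,\delta,\gamma)$ be the smallest sample size for which some learning method guarantees, for every $P$ on $X\times Y$, that its output $\hat f$ satisfies
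$$R_{P,(1-\gamma)r}(\hat f)\le R^*_{P,r}+\varepsilon$$
with probability at least $1-\delta$. Define $n_1(\varepsilon,\delta,\gamma)$ in the same way, but only for separated $P$.

**Theorem 5.2.** *Let Assumption X hold. For every norm, all $\gamma\in(0,1/2]$, all $\varepsilon,\delta\in(0,1/100)$, and $k=1,2$ we have*
$$\frac{C^{-d}\,VN(\gamma)+\log(1/\delta)}{C\,\varepsilon^k}\le n_k(\varepsilon,\delta,\gamma)\le C\,\frac{C^d\,VN(\gamma)+\log(1/\delta)}{\varepsilon^k}.$$
*The upper bounds are attained by $D\mapsto f_D$.*

Since $f_D$ depends only on $D$ and $r$, one method is optimal for all tolerances and in both noise regimes. By (2) we have $N(\gamma)\to\infty$ as $\gamma\to0$. Hence, without tolerance, no distribution-free guarantee exists for any norm.

Next we consider the online problem. In round $i$ the learner announces a classifier $f_i$ and then receives $(x_i,y_i)\in X\times Y$. It makes a mistake if $(x_i,y_i)\in E_{(1-\gamma)r}(f_i)$. The sequence is arbitrary, except that differently labeled points have distance at least $2r$.

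**Theorem 5.3.** *Let Assumption X hold and $\gamma\in(0,1/2]$. The optimal worst-case number of mistakes of a deterministic learner lies between $C^{-d}VN(\gamma)$ and $C^dVN(\gamma)$.*

Finally, the tolerance can be removed if the inputs have a bounded density. For $b\ge1$, let $\mathcal P_b$ consist of the distributions on $X\times Y$ whose marginal on $X$ has a density bounded by $br^{-d}$. No smoothness or margin condition is imposed.

**Corollary 5.4.** *Let Assumption X hold and $n\ge2$, and define $\gamma_n$ by $v(\gamma_n)=1/n$. If $d\ge4$, then*
$$\inf_{\hat f}\sup_{P\in\mathcal P_b}\bigl(\mathbb E\,R_{P,r}(\hat f)-R^*_{P,r}\bigr)\asymp\gamma_n,$$
*with constants depending only on $d$, $V$, and $b$. If the supremum is restricted to separated $P$, the same holds for all $d\ge2$. In both cases $f_D$ attains the rate.*

For the $\ell_p$-norm this rate is $n^{-q/(d-1+q)}$, with $q$ as in Lemma 2.2.

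## 6 Comparisons

The closest work is [5], whose learning goal we have adopted. Its guarantees are asymptotic and hold for each fixed distribution. Theorem 5.2 gives, on bounded domains, a sample size that is uniform over all distributions, together with a matching lower bound. By (2), it improves on the discretization bound $\gamma^{-d}$ for every norm, and for the Euclidean norm it more than halves the exponent. On the other hand, [5] treats a general family of local averaging rules, while we consider empirical risk minimizers.

The tolerant bounds of [2, 6] depend only logarithmically on $1/\gamma$, but they grow with the VC dimension of the competitors and are void for the class of all classifiers. Our lower bound shows that a polynomial dependence on $1/\gamma$ is unavoidable for this class.

Jog [12] uses surface area bounds for tubes to control the estimation of $R^*_{P,r}$ for Gaussian-smoothed distributions. Zhang, Peng and Yang [23] derive minimax rates under smoothness and margin conditions, and they ask how the geometry of the perturbation set affects such rates. Our results describe this effect in the distribution-free and bounded density models. They do not cover the smoothness classes of [23].

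Corollary 3.2 extends two classical entropy estimates to all norms. If $A$ is the complement of the $r$-tube of a convex body, the Euclidean case gives Bronshtein's bound $\gamma^{-(d-1)/2}$ for convex bodies [7]. In the same way, the $\ell_\infty$ case gives the bound $\gamma^{-(d-1)}$ for lower layers [9, Chapter 8].

Several ingredients of the proofs have precedents. Enclosing independent sets in few containers by a deterministic procedure goes back to Kleitman and Winston [13], and querying the midpoint of a closest opposite pair resembles the graph algorithm of [8]. Lemma 7.1 is a form of the Kneser–Stachó inequality [19], which is also used in [12]. Lemma 7.2 is a version of the known comparison between Macbeath regions and caps [3], proved here by the averaging argument of [20]. The truncated chaining behind Corollary 5.4 is standard for classes of sets, see e.g. [11].

Two points remain open. Our bounds differ by a factor $C^d$, so they do not identify the exact exponential growth in the dimension. Also, Corollary 5.4 does not cover noisy data for $d\in\{2,3\}$.

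## 7 Proofs

### 7.1 Proofs for Section 2

Given $\varphi$ with $\|\varphi\|_*=1$, we fix $e\in K$ with $\varphi(e)=1$ and write $\pi x:=x-\varphi(x)e$ and $K_0:=K\cap\ker\varphi$. Let $\mu$ be the Lebesgue measure on $\ker\varphi$, scaled so that $\operatorname{vol}$ is the product of $\mu$ and length in the coordinates $(\pi x,\varphi(x))$. Consider the slice areas
$$a(\tau):=\mu\bigl(\pi(K\cap\{\varphi=1-\tau\})\bigr),\qquad\tau\in[0,2].$$
The function $a^{1/(d-1)}$ is symmetric about $1$, and it is concave by the Brunn–Minkowski inequality. Therefore
$$a\text{ is non-decreasing on }[0,1]\qquad\text{and}\qquad\mu(K_0)=a(1)\ge1/2.\tag{4}$$

**Proof of Lemma 2.2:** *i).* The homothety with center $e$ and ratio $\theta$ maps $Z(\varphi,t)$ into $Z(\varphi,\theta t)$, which gives the first inequality. The second follows from $\operatorname{vol}Z(\varphi,t)=\int_0^ta(\tau)\,d\tau$ and (4). The other claims follow from these inequalities and $v(1)=1/2$.

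*ii).* For $\theta>1/32$ the claim follows from the monotonicity of $N$, so let $\theta\le1/32$. Let $Z:=Z(\varphi,t)$ have volume $v(t)$. We construct a small cap inside $Z$.

The convex body $\pi Z$ contains $0$. By John's theorem, there is thus a Euclidean norm $|\cdot|$ on $\ker\varphi$ whose unit ball contains $\pi Z$ and for which $\pi Z$ contains a ball of radius $1/(2d)$. Let $\omega$ be the $\mu$-measure of this unit ball. The length of the fiber of $Z$ over a point of $\pi Z$ is a concave function that equals $t$ at $0$. Comparison with a cone gives
$$v(t)\ge\frac td\,\mu(\pi Z)\ge\frac td\,(2d)^{-(d-1)}\omega.\tag{5}$$

Let $x_0$ maximize $\varphi(x)+\frac t4|\pi x|^2$ over $Z$. The value at $e$ is $1$, so $\varphi(x_0)\ge1-t/4$. Define the linear functional $\psi(x):=\varphi(x)+\frac t2\langle\pi x_0,\pi x\rangle$. The maximality of $x_0$ can be rewritten as
$$\psi(x)\le\psi(x_0)-\tfrac t4|\pi x-\pi x_0|^2,\qquad x\in Z.\tag{6}$$
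Put $Z':=K\cap\{\psi\ge\psi(x_0)-2\theta t\}$. For $x\in Z'\cap Z$, inequality (6) gives $|\pi x-\pi x_0|\le\sqrt{8\theta}\le1/2$, and hence
$$\varphi(x)\ge\varphi(x_0)-2\theta t-\tfrac t2|\pi x-\pi x_0|\ge1-\tfrac t4-\tfrac t{16}-\tfrac t4>1-t.$$
So the convex set $Z'$ contains $x_0$ and does not meet $\{\varphi=1-t\}$. This shows $Z'\subset Z$.

Now (6) gives $\|\psi\|_*=\psi(x_0)\in(0,2]$. Thus $Z'$ contains the cap of depth $\theta t$ in direction $\psi/\|\psi\|_*$. Since $\psi(e)=1$, the fibers of $Z'$ have length at most $2\theta t$, and we obtain
$$v(\theta t)\le\operatorname{vol}Z'\le2\theta t\,(8\theta)^{(d-1)/2}\omega.$$
Dividing by (5) and using $N(t)/N(\theta t)=v(\theta t)/(\theta v(t))$ proves the claim.

*iii).* By *i)* and *ii)*, for $0\le i<J$ we have
$$N(2^{i-J})\le\min\bigl\{1,\,2d\,(32d^22^{-i})^{(d-1)/2}\bigr\}\,N(2^{-J}).$$
At most $6+2\log_2d\le4d$ indices satisfy $2^i<32d^2$. The factors for the other indices sum to at most $2d\sum_{k\ge0}2^{-k/2}\le7d$.

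*iv).* We must show $v(t)\asymp t^{1+(d-1)/q}$, and we begin with the upper bound. For $p\le2$, all points of the cap $K\cap\{x_1\ge1-t\}$ satisfy $|x_i|\le(pt)^{1/p}$ for $i\ge2$. For $p=\infty$, the cap $K\cap\{\sum_ix_i\ge d(1-t)\}$ lies in $[1-dt,1]^d$. For $2<p<\infty$ we use (2).

For $q=1$ the lower bound follows from (2). For $1<p<\infty$ there is a constant $c_p$ such that $\|x+z\|+\|x-z\|\le2+c_p\|z\|^q$ whenever $\|x\|=1$, see [14, Section 1.e]. Fix any $\varphi$. For $z\in\ker\varphi$ we have $\|e-z\|\ge1$, and thus $\|e+z\|\le1+c_p\|z\|^q$. Consequently, $(1-\tau)(e+z)\in K$ whenever $c_p\|z\|^q\le\tau\le1$. This gives
$$a(\tau)\ge\bigl((1-\tau)(\tau/c_p)^{1/q}\bigr)^{d-1}\mu(K_0).$$
Integrating over $[t/4,t/2]$ and using (4) finishes the proof. ∎

### 7.2 Proofs for the Query Algorithm in Section 3

**Lemma 7.1.** *For bounded $T\subset\mathbb R^d$ and $s,\eta>0$ we have*
$$\operatorname{vol}\bigl(T^{+s}\setminus T^{+(1-\eta)s}\bigr)\le d\,\eta\operatorname{vol}(T^{+s}).$$

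**Proof of Lemma 7.1:** We may assume $\eta<1$. It suffices to show $\operatorname{vol}(T^{+(1-\eta)s})\ge(1-\eta)^d\operatorname{vol}(T^{+s})$. By passing to a countable dense subset and using monotone convergence, we may also assume $T=\{x_1,\dots,x_m\}$.

Partition $T^{+s}$ into cells $U_i$ by assigning each point to its nearest $x_i$, with ties resolved in favor of the smallest index. If $x\in U_i$ and $x'$ lies on the segment from $x_i$ to $x$, then
$$\|x'-x_k\|\ge\|x-x_k\|-\|x-x'\|\ge\|x-x_i\|-\|x-x'\|=\|x'-x_i\|,$$
and the second inequality is strict for $k<i$. Hence $x'\in U_i$. The sets $x_i+(1-\eta)(U_i-x_i)$ are therefore disjoint, and they lie in $T^{+(1-\eta)s}$. ∎

**Lemma 7.2.** *If $t\in(0,1]$ and $\|x-x'\|\le2s(1-t)$, then*
$$\operatorname{vol}\bigl(B(x,s)\cap B(x',s)\bigr)\ge(s/2)^d\,v(t).$$

**Proof of Lemma 7.2:** Put $u(z):=\operatorname{vol}(K\cap(2z-K))$ and $w:=(x-x')/(2s)$. The volume in question equals $s^du(w)$.

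The function $u$ is continuous and vanishes outside $K$, and $u^{1/d}$ is concave on $K$ by the Brunn–Minkowski inequality. So $\{u>u(w)\}$ is open and convex, and it does not contain $w$. Hence there is a $\varphi$ with $\|\varphi\|_*=1$ such that $u\le u(w)$ on $\{\varphi\ge\varphi(w)\}$. Since $\varphi(w)\le1-t$, this half-space contains $Z:=Z(\varphi,t)$.

The set $Z\cap(2z-Z)$ is empty for $z\notin Z$. Fubini's theorem thus gives
$$2^{-d}(\operatorname{vol}Z)^2=\int_Z\operatorname{vol}\bigl(Z\cap(2z-Z)\bigr)\,dz\le\int_Zu(z)\,dz\le u(w)\operatorname{vol}Z.$$
We conclude that $u(w)\ge2^{-d}v(t)$. ∎

**Proof of Theorem 3.1:** A point removed from $S_y$ has distance less than $r$ from some $p$ with $f(p)\ne y$. It is therefore not in $\{f=y\}^{-r}$, which proves the inclusion. The distance bound is the stopping condition, so it remains to count the queries.

Let $t_j:=2^{-j}$, and let $J$ be the smallest integer with $t_J\le\gamma$. We say that a query belongs to *phase $j$* if, just before it is made,
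$$2r(1-2t_j)\le\operatorname{dist}(S_1,S_{-1})<2r(1-t_j).$$
Every query belongs to one of the phases $1,\dots,J$.

Fix $j$ and $y\in Y$, and write $t:=t_j$. Let $p_1,p_2,\dots$ be the queries of phase $j$ that shrink $S_y$, in the order in which they are made. Let $x_i\in S_y$ and $x_i'\in S_{-y}$ be the pair with midpoint $p_i$, and let $T$ be the set $S_y$ just before the query $p_1$. We consider
$$L_i:=B(x_i,r/2)\cap B(p_i,r/2).$$

First, we have $\|x_i-p_i\|=\|x_i'-p_i\|<r(1-t)$, and so Lemma 7.2 gives $\operatorname{vol}L_i\ge(r/4)^dv(t)$.

Second, the $L_i$ are pairwise disjoint. Indeed, for $k>i$ the point $x_k$ has survived the removal of $B(p_i,r)$. Hence $B(x_k,r/2)\cap B(p_i,r/2)=\emptyset$.

Third, the $L_i$ lie in a thin shell around $T$. Since $x_i\in T$, we have $L_i\subset T^{+r/2}$. The point $x_i'$ already belonged to $S_{-y}$ before the query $p_1$, and thus $\operatorname{dist}(x_i',T)\ge2r(1-2t)$. For $z\in L_i$ this yields
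$$\operatorname{dist}(z,T)\ge2r(1-2t)-\|x_i'-p_i\|-\|p_i-z\|>(1-6t)\,r/2.$$
Therefore $L_i\subset T^{+r/2}\setminus T^{+(1-6t)r/2}$. By Lemma 7.1, this shell has volume at most $6dt\operatorname{vol}(\Omega^{+r/2})$.

Together, these facts bound the number of the $p_i$ by $6d\,4^dr^{-d}\operatorname{vol}(\Omega^{+r/2})N(t_j)$. We sum over $y$ and $j$. Since $t_J>\gamma/2$, Lemma 2.2 gives $\sum_{j\le J}N(t_j)\le11d\,2^dN(\gamma)$, and the claim follows. ∎

**Proof of Corollary 3.2:** Given $A$, let $f$ equal $1$ exactly on $A^{+r/2}$. Run Algorithm 1 on $f$ with $\Omega:=X+rK$ and with $r/2$ in place of $r$. Since $\Omega^{+r/4}\subset X+2rK\subset\frac54X$, it makes at most $C^dVN(\gamma)$ queries. Let $\mathcal F$ consist of the sets $F:=X\setminus S_{-1}$ that arise as $A$ varies. Then $\mathcal F$ has the required size.

We have $A\subset\{f=1\}^{-r/2}$ and $\mathbb R^d\setminus A^{+r}\subset\{f=-1\}^{-r/2}$. Theorem 3.1 thus gives
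$$\Omega\cap A\subset S_1,\qquad\Omega\setminus A^{+r}\subset S_{-1},\qquad\operatorname{dist}(S_1,S_{-1})\ge(1-\gamma)r.$$
The second inclusion shows $F\subset A^{+r}$. If $x\in X\cap A^{+(1-\gamma)r}$, there is an $x'\in A$ with $\|x-x'\|<(1-\gamma)r$. Then $x'\in\Omega\cap A\subset S_1$, so $x\notin S_{-1}$, that is, $x\in F$. ∎

All our lower bounds use the following configuration.

**Lemma 7.3.** *Let $t\in(0,1]$ and let $Z=Z(\varphi,t)$ have volume $v(t)$. There are $m\ge N(t)/(d4^d)$ points $p_1,\dots,p_m\in2rK$ such that, for $i\ne j$,*
$$p_i-p_j\notin r(Z-Z)\qquad\text{and}\qquad\operatorname{dist}(p_i+rZ,\;p_j-rZ)\ge2r.$$

**Proof of Lemma 7.3:** The set $W:=(Z-Z)\cap\ker\varphi$ is a symmetric convex neighborhood of $0$ in $\ker\varphi$. Choose a maximal family $w_1,\dots,w_m\in K_0$ with $w_i-w_j\notin W$ for $i\ne j$. The sets $w_i+W$ cover $K_0$, so (4) gives $m\ge1/(2\mu(W))$.

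The Rogers–Shephard inequality [17] states that $\operatorname{vol}(Z-Z)\le\binom{2d}d\operatorname{vol}Z$ for every convex body $Z$. Since $Z-Z$ contains the convex hull of $W$ and $\pm te$, we obtain $2t\mu(W)/d\le4^dv(t)$. This proves the bound on $m$.

Put $p_i:=2rw_i$. The first property follows from $W/2\subset W$. For $z,z'\in Z$ and $\bar z:=(z+z')/2\in Z$ we have
$$(p_i+rz)-(p_j-rz')=2r\,(w_i-w_j+\bar z).$$
If $w_i-w_j+\bar z$ were in $K$, it would be in $Z$, because $\varphi(w_i-w_j)=0$. This would give $w_i-w_j\in W$, a contradiction. ∎

**Lemma 7.4.** *Let Assumption X hold and $\gamma\in(0,1/2]$. There are $M\ge\max\{2,C^{-d}VN(\gamma)\}$ and points $p_i,x_{i,1},x_{i,-1}\in X$, $i=1,\dots,M$, with the following properties.*

*i) If $f(p_i)\ne y$, then $(x_{i,y},y)\in E_{(1-\gamma)r}(f)$.*

*ii) We have $\|x_{i,1}-x_{j,-1}\|\ge2r$ for $i\ne j$. Hence, for every $g\in Y^M$, there is a classifier $f_g$ with $(x_{i,g_i},g_i)\notin E_r(f_g)$ for all $i$.*

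**Proof of Lemma 7.4:** Apply Lemma 7.3 with $t:=2\gamma$, and put $x_{i,y}:=p_i+yr(1-2\gamma)e$. Then $\|x_{i,y}-p_i\|<(1-\gamma)r$, which gives *i)*. Since $(1-2\gamma)e\in Z$, Lemma 7.3 and (1) give *ii)*. All these points lie in $3rK$.

Now take a maximal subset of $X/2$ that contains $\pm4re$ and has mutual distances at least $8r$. It has at least $\operatorname{vol}(X/2)/(8r)^d=16^{-d}V$ elements. Translate the configuration by each of them. The copies lie in $X/2+3rK\subset X$ and have mutual distances at least $2r$. Their union thus satisfies *i)* and *ii)*, and $N(2\gamma)\ge2^{-d}N(\gamma)$ gives the bound on $M$. ∎

**Proof of Theorem 3.3:** For the upper bound, run Algorithm 1 with $\Omega:=X$ and apply (1) to its output with $s:=(1-\gamma)r$.

For the lower bound we use Lemma 7.4. On the input $f_g$, a valid output must satisfy $f'(p_i)=g_i$ for all $i$. The algorithm therefore has at least $2^M$ different outputs, and so it needs at least $M$ queries. ∎

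### 7.3 Proofs for Sections 4 and 5

**Proof of Theorem 4.1:** Put $\alpha:=(\log|\mathcal E_\gamma|+\varsigma)/n$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-e^{-\varsigma}$ all $E\in\mathcal E_\gamma$ satisfy
$$D(E)\ge P(E)-\sqrt{2\alpha P(E)}.$$
This implies $\sqrt{P(E)}\le\sqrt{D(E)}+\sqrt{2\alpha}$. The claim now follows from (3). ∎

**Proof of Theorem 5.1:** Fix an $f^*$ with $\sqrt{R_{P,r}(f^*)}\le\sqrt{R^*_{P,r}}+\frac12\sqrt{\varsigma/n}$. By Bernstein's inequality, with probability at least $1-e^{-\varsigma}$ we have
$$R_{D,r}(f_D)\le R_{D,r}(f^*)\le\Bigl(\sqrt{R_{P,r}(f^*)}+\sqrt{\varsigma/n}\Bigr)^2.$$
We combine this with Theorem 4.1 and use $\sqrt2+3/2<3$. ∎

**Proof of Theorem 5.2:** The upper bounds follow by squaring the inequality of Theorem 5.1 with $\varsigma:=\log(2/\delta)$.

For the lower bounds we use the following classical fact [1, Theorems 5.2 and 5.3]. Let $M\ge2$ and $\varepsilon,\delta<1/100$. Learning the class of all maps $\{1,\dots,M\}\to Y$ to excess error $\varepsilon$ with confidence $1-\delta$ requires at least $(M+\log(1/\delta))/(C\varepsilon^k)$ samples. Here $k=1$ in the realizable case and $k=2$ in the agnostic case.

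Take the points of Lemma 7.4. For a distribution $P'$ on $\{1,\dots,M\}\times Y$, let $P$ be its image under $(i,y)\mapsto(x_{i,y},y)$. This map turns samples from $P'$ into samples from $P$. If a robust learner returns $\hat f$ on the latter, we return $\hat g_i:=\hat f(p_i)$. The two parts of Lemma 7.4 give
$$P'\{(i,y):\hat g_i\ne y\}\le R_{P,(1-\gamma)r}(\hat f),\qquad R^*_{P,r}\le\min_{g\in Y^M}P'\{(i,y):g_i\ne y\}.$$
So the excess error of $\hat g$ is at most $R_{P,(1-\gamma)r}(\hat f)-R^*_{P,r}$, and $P$ is separated whenever $P'$ is realizable. The classical bounds therefore apply to $n_1$ and $n_2$. ∎

**Proof of Theorem 5.3:** The learner maintains a list of pairs $(S_1,S_{-1})$. Initially, it contains all possible outputs of Algorithm 1 for $\Omega:=X$. After round $i$, the pairs with $x_i\notin S_{y_i}$ are deleted. By (1) and Theorem 3.1, at least one pair is never deleted.

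In each round, let $H_y$ be the set of points that lie in $S_y$ for more than half of the listed pairs. Two strict majorities have a common member, so $\operatorname{dist}(H_1,H_{-1})\ge2(1-\gamma)r$. The learner announces the classifier that (1) provides for these two sets. A mistake implies $x_i\notin H_{y_i}$, and then at least half of the list is deleted. Hence there are at most $C^dVN(\gamma)$ mistakes.

For the lower bound, the adversary chooses $y_i:=-f_i(p_i)$ and presents $(x_{i,y_i},y_i)$ in round $i\le M$. By Lemma 7.4, this sequence is admissible and every round is a mistake. ∎

**Proof of Corollary 5.4:** In this proof, $\lesssim$ hides constants depending on $d$, $V$, and $b$.

*Upper bounds.* For $s\le r$, the set $E_s(f)$ depends only on the sets $\{f\ne y\}\cap(X+rK)$. Applying Lemma 7.1 to them shows that, for all $f$ and all $P\in\mathcal P_b$,
$$P\bigl(E_r(f)\setminus E_{(1-\gamma)r}(f)\bigr)\lesssim\gamma.\tag{7}$$
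Let $t_j:=2^{-j}$, and let $J\ge1$ be minimal with $t_J\le\gamma_n$. Then $t_J\ge\gamma_n/2$, and hence $N(t_J)\le2^dN(\gamma_n)=2^dn\gamma_n$. We also have $\mathbb ER_{D,r}(f_D)\le R^*_{P,r}$.

If $P$ is separated, then $R_{D,r}(f_D)=0$ almost surely. Integrating Theorem 4.1 for $\gamma:=t_J$ and using (7) gives
$$\mathbb ER_{P,r}(f_D)\lesssim t_J+N(t_J)/n\lesssim\gamma_n.$$

Now let $P\in\mathcal P_b$ be arbitrary and $d\ge4$. For each $f$, choose $E^j(f)\in\mathcal E_{t_j}$ according to (3), and put $E^0(f):=\emptyset$. By (3) and (7),
$$R_{P,r}(f)-R_{D,r}(f)\le O(t_J)+\sum_{j=1}^J\int\bigl(\mathbf 1_{E^j(f)}-\mathbf 1_{E^{j-1}(f)}\bigr)\,d(P-D).$$
The $j$-th integrand is bounded by $1$ and has second moment $\lesssim t_j$ by (7). It ranges over a finite family whose log-cardinality is $\lesssim N(t_j)$. Bernstein's inequality and a union bound therefore give
$$\mathbb ER_{P,r}(f_D)-R^*_{P,r}\lesssim t_J+\sum_{j=1}^J\Bigl(\sqrt{t_jN(t_j)/n}+N(t_j)/n\Bigr).$$
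Part *ii)* of Lemma 2.2 shows $t_jN(t_j)\lesssim2^{-(J-j)(d-3)/2}\,t_JN(t_J)$. Since $d\ge4$, this and part *iii)* bound the sum by a constant times its last term, which is $\lesssim\gamma_n$.

*Lower bound.* Apply Lemma 7.3 with $t:=\gamma_n$, and keep $m:=\lceil n\gamma_n/(d4^d)\rceil\le n$ of its points. For $g\in Y^m$, let $P_g$ spread mass $1/n$ with label $g_i$ uniformly over each cell $p_i+g_irZ$. The remaining mass has label $1$ and is uniform on $B(6re,r)$.

The cells are disjoint subsets of $3rK$ of volume $r^d/n$, so $P_g\in\mathcal P_b$. Differently labeled parts of the support have distance at least $2r$, so $P_g$ is separated.

Almost every point of the $i$-th cell has distance less than $r$ from $p_i$. Consequently,
$$R_{P_g,r}(\hat f)\ge\frac1n\,\bigl|\{i:\hat f(p_i)\ne g_i\}\bigr|.$$
Draw $g$ uniformly at random. The sample misses the $i$-th cell with probability $(1-1/n)^n\ge1/4$, and given such a sample, $g_i$ is still uniform. The expected risk of every learning method is thus at least $m/(8n)\ge\gamma_n/(8d4^d)$. ∎
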